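# One Dividend Strategy for All Risk-Averse Shareholders: the Brownian Model with Bounded Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The surplus of a company is a Brownian motion with positive drift, and dividends are paid at a bounded rate. Each shareholder judges a strategy by the expected utility of the discounted dividends, using her own concave non-decreasing utility function, normalised to vanish at zero. We ask how much a single strategy can secure for all shareholders at once.

Consider the strategy which pays at the maximal rate until the surplus is halved and then follows the risk-neutral barrier. We prove that it gives every shareholder at least one half of her own optimal expected utility, for all values of the parameters. No larger constant is possible, even for two shareholders with exponential utility. The guaranteed fraction tends to one as the initial surplus grows, uniformly in the utility, the discount rate and the maximal rate. We also show that the value function never exceeds the sum of the returns of maximal payout and of the risk-neutral barrier.

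*2020 Mathematics Subject Classification:* Primary 93E20; Secondary 91G05, 60E15.

## 1 Introduction

A company has many owners but only one dividend policy. The owners receive proportional shares of the same random payments, and they need not rank these payments in the same way. A cautious shareholder may want the capital distributed before it can be lost. A less cautious one may want it retained, so that the company lives long enough to earn more. It is natural to ask how serious this conflict can be.

In the classical theory the conflict does not arise, because everybody maximises the expected discounted dividends. For a Brownian surplus and bounded dividend rates, Jeanblanc-Picqué and Shiryaev [11] and Asmussen and Taksar [1] showed that a constant barrier is then optimal.

Gerber and Shiu [7] proposed to maximise the expected utility of the discounted dividends instead. Grandits et al. [10] studied this problem for exponential utility and obtained a time-dependent barrier, assuming that a certain integral equation is solvable. Bäuerle and Jaśkiewicz [3] treated exponential and power utility in discrete time.

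The work closest to ours is that of Eisenberg and Krühner [6]. For a given exponential utility and bounded rates, they examine two simple policies: payout at the maximal rate, and constant barriers. They determine when the first is optimal, and they bound the losses of both by sums of integrals against occupation bounds.

In all these papers the utility is fixed before the strategy is chosen. Shareholders who differ in their discount rates are considered by Cao et al. [4], and investment decisions for agents with different risk aversions by Balter and Schweizer [2]. We are not aware of earlier work on a dividend strategy that has to serve all concave utilities.

We measure the goodness of a strategy by the smallest fraction of her own optimum that any shareholder receives. This yardstick comes from bargaining theory, see Kalai and Smorodinsky [12]. Simultaneous approximation of all concave objectives was studied for resource allocation by Goel and Meyerson [9], whose general guarantees lose a logarithmic factor. With $n$ shareholders, drawing lots for the right to choose the strategy secures the fraction $1/n$.

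For the model of [6] with positive drift, and for concave non-decreasing utilities $U$ with $U(0)=0$, we show that the best universal fraction is exactly $1/2$, however many shareholders there are. It is achieved without randomisation, by using the two policies of [6] one after the other. The main step is an estimate of independent interest. If the surplus has drift $\mu$ and volatility $\sigma$, then the risk-neutral barrier loses at most $U'(0)\sigma^2/(2\mu)$, whatever the discount rate and the maximal rate. As in [6], we need no information about an optimal strategy. Our guarantees concern expected utilities, not certainty equivalents.

Section 2 describes the model and states the main result. Sections 3 and 4 deal with maximal payout and with the risk-neutral barrier, and Section 5 combines the two. The examples in Section 6 show that the constant $1/2$ cannot be improved and that concavity cannot be dropped. The appendix contains the gradient bounds on which Sections 4 and 5 rest.

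## 2 Motivation and Main Result

Let $\mu,\sigma,\delta,\xi>0$, and let $W$ be a Brownian motion with respect to some filtration. The filtration may be larger than that of $W$, so randomised strategies are included. A strategy is a progressively measurable process $C$ with values in $[0,\xi]$. The surplus is
$$X_t=x+\mu t+\sigma W_t-\int_0^tC_s\,ds ,$$
where $x>0$. We write $T_y$ for the first time at which $X$ equals $y$, and $\tau=T_0$ for the ruin time. Put
$$D_t=\int_0^{t\wedge\tau}e^{-\delta s}C_s\,ds,\qquad D=D_\infty,\qquad M=\frac\xi\delta,\qquad R=\frac{2\mu}{\sigma^2}.$$
Then $0\le D\le M$. A superscript indicates the strategy when necessary.

Let $\mathcal U$ be the set of continuous, concave, non-decreasing functions $U$ on $[0,M]$ with $U(0)=0$. Thus utility is measured as the gain over receiving nothing. For $U\in\mathcal U$, the return function of $C$ and the value function are
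$$V^C(x)=\mathbb E_x[U(D^C)],\qquad V(x)=\sup_CV^C(x).$$

Let $\theta>0>\zeta$ be the roots of $\frac{\sigma^2}2r^2+\mu r=\delta$, and let $\eta$ be the negative root of $\frac{\sigma^2}2r^2+(\mu-\xi)r=\delta$. The optimal barrier for linear utility [1, 11] is
$$q=\frac1{\theta-\zeta}\log\frac{\zeta(\zeta-\eta)}{\theta(\theta-\eta)}\quad\text{if }RM>1,\qquad q=0\quad\text{if }RM\le1 .$$
Write $c(x)=\xi\mathbf 1_{\{x>q\}}$. We consider three strategies, none of which depends on $U$:

- *maximal payout* $C_t=\xi$, with return function $V^\xi$;
- the *risk-neutral barrier* $C_t=c(X_t)$, with return function $V^q$;
- the *halving strategy*, given by $C_t=\xi$ for $t<T_{x/2}$ and $C_t=c(X_t)$ afterwards, with return function $V^H$.

The equation for $X$ under the barrier strategy has a bounded measurable drift. It therefore has a unique strong solution, which is strong Markov.

**Theorem 2.1.** *For all $\mu,\sigma,\delta,\xi,x>0$ and all $U\in\mathcal U$:*

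(a) $\;V(x)\le V^\xi(x)+V^q(x)$;

(b) $\;\displaystyle V^H(x)\ge\max\Big\{\frac12,\ \frac{Rx}{Rx+7}\Big\}\,V(x)$.

By (a), tossing a fair coin between the first two strategies gives every shareholder half of her optimum. By (b), the coin is not needed. Proposition 6.1 shows that $1/2$ is the best universal constant. We do not claim that the number $7$ is optimal.

**Remark 2.2.** Measuring money in units of $1/R$ and time in units of $1/(R\mu)$ turns $(\mu,\sigma^2)$ into $(1,2)$ and leaves Theorem 2.1 unchanged. From now on we therefore assume
$$\mu=1,\qquad\sigma^2=2,\qquad R=1,$$
and we put $S(x)=1-e^{-x}$. Without dividends, $\mathbb P_x[T_y<\tau]=S(x)/S(y)$ for $x\le y$. Under maximal payout,
$$\mathbb E_x\big[e^{-\xi\tau^\xi}\big]=e^{-x},\tag{1}$$
because $-1$ is the negative root of $r^2+(1-\xi)r=\xi$.

**Remark 2.3.** Two reductions will be used.

1. Every $U\in\mathcal U$ has the form $U(d)=\int_{(0,M]}(d\wedge K)\,\nu(dK)$ for a measure $\nu\ge0$. Our three strategies do not depend on $K$, so it suffices to prove Theorem 2.1 for $U(d)=d\wedge K$ with $0<K\le M$. For this utility we write $V_K$ and $V_K^C$.

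2. Bernstein polynomials converge uniformly, and they preserve endpoint values, monotonicity, concavity or convexity, and Lipschitz constants. So an inequality between return functions that holds for all polynomials in $\mathcal U$ extends to $\mathcal U$, also under the restriction $U'(0)\le1$.

## 3 Paying at the Maximal Rate

### 3.1 When do all shareholders agree?

Let $L_t=\int_0^{t\wedge\tau}C_s\,ds$ denote the undiscounted dividends, and put $L=L_\infty$.

**Lemma 3.1.** *Let $F$ be continuous, convex and non-decreasing on $[0,1]$. Then every strategy $C$ satisfies*
$$\mathbb E_x\big[F(e^{-L^C})\big]\ge\mathbb E_x\big[F(e^{-\xi\tau^\xi})\big].$$

*Proof.* We may assume that $F$ is a polynomial. For $n\in[0,1]$ put $\Phi(x,n)=\mathbb E_x[F(ne^{-\xi\tau^\xi})]$. This is a constant plus a linear combination of the terms $n^je^{r_jx}$, $j\ge1$, where $r_j$ is the negative root of $r^2+(1-\xi)r=j\xi$. Hence
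$$\Phi_{xx}+\Phi_x=\xi(\Phi_x+n\Phi_n).$$
The ruin time from $x+\varepsilon$ is the sum of independent ruin times from $x$ and from $\varepsilon$. Jensen's inequality and (1) give $\Phi(x+\varepsilon,n)\ge\Phi(x,ne^{-\varepsilon})$, so $\Phi_x+n\Phi_n\ge0$.

Under $C$, the bounded process $\Phi(X_{t\wedge\tau},e^{-L_t})$ has drift $(\xi-C_t)(\Phi_x+n\Phi_n)\ge0$ before ruin. Since $\Phi(\cdot,n)\le F(n)$, it follows that $\Phi(x,1)\le\mathbb E_x[F(e^{-L_t})]$. Let $t\to\infty$. $\square$

Taking $F(n)=n$ and using $D\le L$, we obtain for every strategy
$$\mathbb E_x[S(D^C)]\le S(x).\tag{2}$$

The next statement extends the sufficiency part of [6, Proposition 3.2] from exponential to arbitrary concave utility. In the original units, its hypothesis reads $\xi\le\delta\sigma^2/(2\mu)$.

**Proposition 3.2.** *If $M\le1$, then $V=V^\xi$ for every $U\in\mathcal U$.*

*Proof.* Since $t\ge L_t/\xi$, we have $D\le M(1-e^{-L/M})$, with equality under maximal payout. Apply Lemma 3.1 to $F(n)=-U\big(M(1-n^{1/M})\big)$. $\square$

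For $M\le1$ our three strategies coincide, so Theorem 2.1 holds in this case. For the rest of the paper, let $M>1$.

### 3.2 The goodness of maximal payout for small targets

Define
$$B_K(x)=\mathbb E_x\big[S(\xi\tau^\xi)\wedge K\big],\qquad\omega=\omega(K)=\frac12+\frac K{12}.$$
By (1), $B_K(x)\le S(x)\wedge K$, and $B_K=S$ for $K\ge1$.

**Proposition 3.3.** *For $0<K\le M$ we have $B_K\le V_K^\xi\le V_K\le(1+\omega K)B_K$.*

*Proof.* Since $M>1$, we have $D^\xi=M(1-e^{-\xi\tau^\xi/M})\ge S(\xi\tau^\xi)$. This gives the first inequality, and the second is trivial. For any strategy, concavity of $S$ gives
$$D\wedge K\le\frac K{S(K)}\big(S(D)\wedge S(K)\big)\le\frac K{S(K)}\big(S(L)\wedge K\big).$$
By Lemma 3.1, $\mathbb E_x[S(L)\wedge K]\le B_K(x)$. Finally, $t\coth t\le1+t^2/3$ yields
$$\frac K{S(K)}=\frac K2+\frac K2\coth\frac K2\le1+\omega K.\qquad\square$$

## 4 Goodness of the Risk-Neutral Barrier

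### 4.1 The return function

Put $G(x)=e^{\theta x}-e^{\zeta x}$. The function $G'$ is log-convex, so $G''/G'$ increases from the value $-1$ at zero. The assumption $M>1$ means $\eta>-1$, and $q>0$ is the point where $G''/G'=\eta$. Define
$$v(x)=\frac{G(x)}{G'(q)}\quad(x\le q),\qquad v(x)=M+\frac{e^{\eta(x-q)}}\eta\quad(x\ge q).$$
Then $v$ is twice continuously differentiable and concave, and
$$v(q)=M+\frac1\eta=\frac{1+\eta}\delta,\qquad v'(q)=1,\qquad\frac{v''}{v'}\le\eta .\tag{3}$$
On $[0,q]$ we have $v''+v'=\delta v\ge0$. Hence $e^xv'(x)$ and $v(x)/S(x)$ are non-decreasing there.

Let $D(x)$ have the law of $D$ under the barrier strategy started at $x$. The strong Markov property gives two identities in law:
$$D(x)\overset d=\Lambda D(x')\qquad(x\le x'\le q),\tag{4}$$
$$M-D(x')\overset d=\Lambda\big(M-D(x)\big)\qquad(q\le x\le x').\tag{5}$$
In both, the factors on the right are independent. In (4), $\Lambda=e^{-\delta T_{x'}}\mathbf 1_{\{T_{x'}<\tau\}}$ under $\mathbb P_x$, with mean $v(x)/v(x')$. In (5), $\Lambda=e^{-\delta T_x}$ under $\mathbb P_{x'}$, with mean $e^{\eta(x'-x)}$. In particular, $D(x)$ is stochastically non-decreasing in $x$.

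We use the familiar equations for the moments of $D(x)$, compare [7, 8]. For $n\ge1$, define $G_n$ and $\eta_n$ like $G$ and $\eta$, with $n\delta$ in place of $\delta$. Put $\eta_0=0$ and $m_0=1$. Solve successively
$$m_n''+(1-c)m_n'-n\delta m_n+nc\,m_{n-1}=0\qquad(x\ne q),$$
taking a multiple of $G_n$ on $[0,q]$ and a linear combination of $e^{\eta_0x},\dots,e^{\eta_nx}$ on $[q,\infty)$. The coefficients of $G_n$ and $e^{\eta_nx}$ are free. As $G_n'(q)-\eta_nG_n(q)>0$, exactly one choice makes $m_n$ continuously differentiable. For $n=1$ this gives $m_1=v$.

Now let $U\in\mathcal U$ be a polynomial. For $(z,a)$ in the triangle $\mathcal T=\{z\ge0,\ a\ge0,\ z+aM\le M\}$, define the finite sum
$$J(x,z,a)=\sum_{n\ge0}\frac{U^{(n)}(z)}{n!}a^nm_n(x).$$
Here $z$ stands for the dividends already paid and $a$ for the current discount factor. For $x\ne q$ we have $\mathcal GJ=0$, where
$$\mathcal G=\partial_x^2+(1-c(x))\,\partial_x+c(x)a\,\partial_z-\delta a\,\partial_a .$$
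Moreover, $J=U(z)$ if $x=0$ or $a=0$. By Itô's formula, $J(X_{t\wedge\tau},z+aD_t,ae^{-\delta(t\wedge\tau)})$ is a bounded martingale under the barrier strategy. Therefore
$$J(x,z,a)=\mathbb E[U(z+aD(x))],\qquad J(x,0,1)=V^q(x),\qquad v(x)=\mathbb E[D(x)].$$

Put
$$\psi=J_z-J_x/a .$$
This is again a polynomial in $(z,a)$. Under any strategy $C$, the pair $(D_t,e^{-\delta t})$ stays in $\mathcal T$, and Itô's formula gives
$$V^C(x)=V^q(x)+\mathbb E_x\int_0^\tau e^{-\delta t}\big(C_t-c(X_t)\big)\,\psi(X_t,D_t,e^{-\delta t})\,dt.\tag{6}$$
An identity of this kind is the starting point in [6]. We will estimate the integral by pointwise bounds on $\psi$ that hold for all concave utilities.

### 4.2 How much can the barrier lose?

Define
$$h(x)=S(x\wedge q)\,e^{\eta(x-q)^+}.$$

**Theorem 4.1.** *If $U\in\mathcal U$ and $U'(0)<\infty$, then $V(x)-V^q(x)\le U'(0)h(x)$.*

In the original units, the bound reads
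$$V(x)-V^q(x)\le U'(0)\,\frac{\sigma^2}{2\mu}\big(1-e^{-R(x\wedge q)}\big)e^{\eta(x-q)^+}.$$

*Proof.* We may assume that $U$ is a polynomial with $U'(0)\le1$. By Theorem A.1 (i) and (ii), $\psi\le h'$ below $q$ and $\psi\ge h'$ above $q$. Thus $(C_t-c)\psi\le(C_t-c)h'$ whenever $X_t\ne q$.

For $x\ne q$ we have $h''+(1-c)h'-\delta h\le0$, and $h'$ jumps downwards at $q$. The Itô–Tanaka formula for $e^{-\delta t}h(X_t)\ge0$ therefore gives
$$\mathbb E_x\int_0^\tau e^{-\delta t}\big(C_t-c(X_t)\big)h'(X_t)\,dt\le h(x).$$
The claim follows from (6). $\square$

For small $K$ we also need a lower bound on the return.

**Lemma 4.2.** *For $0<K\le1$ we have $V_K^q(x)\ge K\max\big\{\frac7{12}S(x),\ S((x-q)^+)\big\}$.*

*Proof.* Since $d\wedge K\ge K(d\wedge1)$, it is enough to treat $K=1$. Define the continuously differentiable function
$$f(x)=\frac{v(x)}{1+v(q)}\quad(x\le q),\qquad f(x)=1-\frac{e^{-(x-q)}}{1+v(q)}\quad(x\ge q).$$
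Follow the barrier strategy until ruin or until $D_t=1$, and put $k_t=(1-D_t)\wedge e^{-\delta t}$. The process $D_t+k_tf(X_t)$ has drift
$$e^{-\delta t}c+k_t'f+k_t\big(f''+(1-c)f'\big).$$
Below $q$, this equals $(k_t'+\delta k_t)f\ge0$. Above $q$, we have $k_t'\ge-\xi e^{-\delta t}$ because $\delta<\xi$, and $f''+(1-\xi)f'=-\xi(1-f)$. So the drift there is at least $\xi(1-f)(e^{-\delta t}-k_t)\ge0$. The stopped process is thus a bounded submartingale with limit $D\wedge1$. Hence
$$V_1^q(x)\ge f(x)\ge S((x-q)^+).$$

Since $e^xf'(x)$ is non-decreasing, $f\ge f'(0)S$. It remains to show that $1/f'(0)\le12/7$. Put $\kappa=\theta/|\zeta|\in(0,1)$, and let $b>q$ be the zero of $G''$. Then $\theta b=2\kappa\log(1/\kappa)/(1+\kappa)$. The function $G'+G=|\zeta|e^{\theta x}+\theta e^{\zeta x}$ is increasing, so
$$\frac1{f'(0)}=\frac{(G'+G)(q)}{G'(0)}\le\frac{(G'+G)(b)}{G'(0)}=e^{\theta b}(1-\kappa+\kappa^2)\le e^{\theta b-\kappa(1-\kappa)}.$$
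If $\kappa\ge3/5$, then $\theta b\le2(1-\kappa)/(1+\kappa)\le1/2$. If $\kappa\le3/5$, we use $2\kappa\log(1/\kappa)-\kappa\le2e^{-3/2}<1/2$ and get
$$\theta b\le\frac12+\frac\kappa{2(1+\kappa)}\le\frac12+\kappa(1-\kappa).$$
In both cases $1/f'(0)\le\sqrt e<12/7$. $\square$

*Proof of Theorem 2.1 (a).* If $K\ge1$, then Theorem 4.1 and Proposition 3.3 give
$$V_K-V_K^q\le h\le S=B_K\le V_K^\xi.$$
If $K\le1$, then $\omega\le7/12$, and Proposition 3.3 and Lemma 4.2 give
$$V_K-V_K^\xi\le\omega KB_K\le\tfrac7{12}KS\le V_K^q.\qquad\square$$

## 5 Goodness of the Halving Strategy

Throughout this section we write
$$y=x/2,\qquad s=S(y),\qquad s_0=S\big(y\wedge\tfrac q2\big).$$
Then $S(x)=s(2-s)$ and $h(x)\le s_0(2-s_0)$. If $y\ge q$, the halving strategy coincides with the barrier strategy.

### 5.1 One half for every initial surplus

**Lemma 5.1.** *Let $0<K\le M$, $A=V_K^q(y)$ and $B=B_K(y)$. Then $V_K^H(x)\ge A+B-AB/K$.*

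*Proof.* Let $Z=M(1-e^{-\delta T_y})$ be the value of the first phase. It has the law of $D^\xi$ started at $y$. With an independent copy $D'$ of $D(y)$,
$$D^H\overset d=Z+D'-ZD'/M\ge Z\vee D'.\tag{7}$$
Since $K\le M$,
$$\Big(1-\frac{Z+D'-ZD'/M}K\Big)^+\le\Big(1-\frac ZK\Big)^+\Big(1-\frac{D'}K\Big)^+ .$$
Take expectations and use $V_K^\xi(y)\ge B$. $\square$

**Lemma 5.2.** *If $y\le q$, then $V^q(2y)\le\big(2-\frac{s_0^2}{3s}\big)V^q(y)$ for every $U\in\mathcal U$.*

*Proof.* We may assume that $U$ is a polynomial. We first reduce the claim to linear utility. By (4) and the inequality $U(\Lambda d)\ge\Lambda U(d)$, the ratio $V^q/v$ is non-increasing on $(0,q]$. In particular, $(V^q)'(q)\le\ell:=V^q(q)/v(q)$.

Let $x'>q$ and $Y=M-D(q)$. Let $\Lambda$ and $\Lambda'$ be the factors in (5) for descents of lengths $x'-q$ and $\varepsilon$, with $Y,\Lambda,\Lambda'$ independent. As $U'$ is non-increasing,
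$$\begin{aligned}V^q(x'+\varepsilon)-V^q(x')&=\mathbb E\int_{\Lambda'}^1\Lambda Y\,U'(M-t\Lambda Y)\,dt\\&\le\mathbb E[\Lambda]\;\mathbb E\int_{\Lambda'}^1Y\,U'(M-tY)\,dt=v'(x')\big(V^q(q+\varepsilon)-V^q(q)\big).\end{aligned}$$
So $(V^q)'\le\ell v'$, and hence $V^q\le\ell v$, on $[q,\infty)$. Altogether,
$$V^q(2y)\le V^q(y)\,\frac{v(2y)}{v(y)}.$$

If $y\le q/2$, then $\zeta=-1-\theta$ gives
$$2-\frac{v(2y)}{v(y)}=2-e^{\theta y}-e^{\zeta y}=k(s),\qquad k(t):=2-(1-t)^{-\theta}-(1-t)^{1+\theta}.$$
Here $k(0)=0$ and $k'(0)=1$. Also $k'(s)\ge0$, since this is equivalent to $G''(2y)\le0$. Finally $k'$ is concave, because
$$k'''(t)=\theta(1+\theta)\big[(\theta-1)(1-t)^{\theta-2}-(\theta+2)(1-t)^{-\theta-3}\big]<0.$$
Thus $k(s)\ge s\big(k'(0)+k'(s)\big)/2\ge s/2$. As $s_0=s$, this is more than we need.

Now let $q/2\le y\le q$. By concavity, $2v(y)-v(2y)$ is non-decreasing in $y$. By the previous case it is therefore at least $\frac12s_0v(q/2)$. Furthermore,
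$$\frac{v(y)}s\le\frac{v(q)}{S(q)}\le\frac{(2-s_0/2)\,v(q/2)}{s_0(2-s_0)}\le\frac{3v(q/2)}{2s_0}.$$
Dividing the two estimates gives $2-v(2y)/v(y)\ge s_0^2/(3s)$. $\square$

**Proposition 5.3.** *For $0<K\le M$ we have $V_K(x)\le2V_K^H(x)$.*

*Proof.* Let $A$ and $B$ be as in Lemma 5.1.

*Case 1: $K\le1$.* Let $Y_1,Y_2$ be independent copies of $S(\xi\tau^\xi)$ started at $y$. Started at $x$, this variable has the law of $Y_1+(1-Y_1)Y_2$. We have
$$\big(Y_1+(1-Y_1)Y_2\big)\wedge K\le Y_1\wedge K+(1-Y_1)(Y_2\wedge K).$$
Indeed, this is subadditivity if $Y_2\le K$, and otherwise the right side is at least $K$. Hence $B_K(x)\le(2-s)B$. Proposition 3.3 and $B\le s$ give
$$\tfrac12V_K(x)\le(1+\omega K)B\big(1-\tfrac s2\big)\le B-\tfrac12sB+\omega Ks\big(1-\tfrac B2\big).$$
Lemmas 5.1 and 4.2 give $V_K^H(x)\ge B+\frac7{12}s(K-B)$. Consequently,
$$V_K^H(x)-\tfrac12V_K(x)\ge\tfrac s{12}\big(K-B-K^2+6\omega KB\big)\ge\tfrac s{12}(K-B)(1-K)\ge0 .$$

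*Case 2: $K\ge1$ and $y\ge q$.* By Lemma 4.2,
$$V_K^H(x)=V_K^q(x)\ge V_1^q(x)\ge S(q)\ge h(x).$$
Theorem 4.1 now gives the claim.

*Case 3: $K\ge1$ and $y\le q$.* Here $B=s$. Put $\alpha=A/K$, so that
$$V_K^H(x)\ge A+s(1-\alpha)=s+\alpha(K-s).$$
If $\alpha\ge1/2$, the claim follows from $V_K\le K$. If $\alpha\ge\omega s$, then $2\omega\le1+\omega K$ and Proposition 3.3 give
$$2V_K^H(x)\ge2s(1+\omega K-\omega s)\ge(1+\omega K)s(2-s)\ge V_K(x).$$

It remains to treat $\alpha<\frac12\wedge\omega s$. In this case $A\ge3(2\alpha-s)$. This is trivial if $2\alpha\le s$. Otherwise $A\ge Ks/2$, and $\alpha<\omega s$ means $Ks/2>3(2\alpha-s)$. By Theorem 4.1 and Lemma 5.2,
$$V_K(x)\le2A-\frac{As_0^2}{3s}+s_0(2-s_0)\le2A-\frac{2\alpha s_0^2}s+2s_0 .$$
Since $s_0\le s$ and $\alpha<1/2$, we conclude that
$$2V_K^H(x)-V_K(x)\ge2s(1-\alpha)+\frac{2\alpha s_0^2}s-2s_0=2(s-s_0)\Big(1-\alpha\,\frac{s+s_0}s\Big)\ge0.\qquad\square$$

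### 5.2 Large initial surplus

**Lemma 5.4.** *For every $U\in\mathcal U$ we have $V^H(x)\ge sV^q(x)$.*

*Proof.* We may assume that $y\le q$ and that $U$ is a polynomial with $U'(0)\le1$. By (4), $V^q(\varepsilon)\le V^q(y)S(\varepsilon)/s$ for $\varepsilon\le y$. Together with (7), this gives $(V^q)'(0)\le V^H(x)/s$.

Before $T_y$, the process $e^{-X_t}$ has drift $\xi e^{-X_t}$ and is at most $e^{-y}$. Thus (6) and Theorem A.1 (iii) yield
$$V^q(x)-V^H(x)\le(V^q)'(0)\,\mathbb E_x\int_0^{T_y}\xi e^{-X_t}\,dt\le\frac{1-s}s\,V^H(x).\qquad\square$$

*Proof of Theorem 2.1 (b).* By Proposition 5.3, we may assume $x\ge7$. Put $\pi=1-e^{-x/4}\le s$ and
$$K_0=M\big(1-e^{-x/(4M)}\big)=2Me^{-x/(8M)}\sinh\frac x{8M}\ge\frac x4\,e^{-x/(8M)}.$$
From (3) we get $|\eta|\ge1/M$ and $q\le v(q)\le M$. Hence
$$h(x)\le e^{-(x/M-1)^+}\le e^{1/8}e^{-x/(8M)}\le4.54\,K_0/x .$$
Let $Z$ be as in (7). By (1) and Markov's inequality,
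$$\mathbb P_x[Z<K_0]=\mathbb P_x[\xi T_y<x/4]\le e^{x/4}e^{-x/2}=1-\pi.$$
So $V_K^H(x)\ge\pi(K\wedge K_0)$.

For $K\le K_0$ it follows that $\pi V_K(x)\le V_K^H(x)$. For $K\ge K_0$, Theorem 4.1 and Lemma 5.4 give
$$\pi V_K(x)\le\pi V_K^q(x)+\pi h(x)\le(1+4.54/x)\,V_K^H(x).$$
Finally, $(x+7)e^{-x/4}\le14e^{-7/4}<2.44$ for $x\ge7$, so $\pi(x+7)\ge x+4.54$. In both cases we obtain $V_K^H(x)\ge\frac x{x+7}V_K(x)$. $\square$

## 6 Examples

In both examples we take $\xi=n$ and $\delta=1/n$, and let $n\to\infty$. For $b\ge x$, consider the strategy that pays nothing before $T_b$ and pays at the maximal rate afterwards. Started at $b$, the variable $\xi\tau^\xi$ tends to $b$ in probability, as its Laplace transform shows. So $D$ converges in law to a variable that equals $b$ with probability $S(x)/S(b)$ and is zero otherwise. Writing the utility as an index, we obtain
$$\liminf_{n\to\infty}V_U(x)\ge U(b)\,\frac{S(x)}{S(b)}\tag{8}$$
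for every lower semicontinuous $U\ge0$ on $[0,\infty)$.

### 6.1 Two shareholders with exponential utility

**Proposition 6.1.** *For every $\varepsilon>0$ there are $\delta,\xi,x>0$ and two exponential utility functions $U_1,U_2$ such that every strategy $C$, randomised or not, satisfies*
$$\frac{V^C_{U_1}(x)}{V_{U_1}(x)}+\frac{V^C_{U_2}(x)}{V_{U_2}(x)}\le1+\varepsilon .$$

*Proof.* Let $N\ge2$ and $x=N^{-2}$, and put
$$U_1(d)=\frac{1-e^{-Nd}}N,\qquad U_2(d)=1-e^{-d/N}.$$
Both functions are at most $S$. The smaller of the two is at most $(d\wedge1)/N\le2S(d)/N$. By (2), every strategy therefore satisfies
$$V^C_{U_1}(x)+V^C_{U_2}(x)\le(1+2/N)S(x).\tag{9}$$
Note that $U_1(x)\ge(1-\frac1{2N})x$. Apply (8) to $U_1$ with $b=x$, and to $U_2$ with large $b$. For large $n$, this shows that both $V^\xi_{U_1}(x)$ and $V_{U_2}(x)$ are at least $(1-1/N)S(x)$. The sum of the two ratios is then at most $(N+2)/(N-1)$. $\square$

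**Remark 6.2.** In this example, (9) gives $V^\xi_{U_2}(x)\le3S(x)/N$. Theorem 2.1 (a) then gives $V^q_{U_2}(x)\ge(1-4/N)S(x)$, and (9) in turn gives $V^q_{U_1}(x)\le6S(x)/N$. Letting $N\to\infty$ has three consequences.

1. Neither maximal payout nor the risk-neutral barrier secures a positive universal fraction on its own.
2. If $V\le c_1V^\xi+c_2V^q$ holds with universal constants $c_1,c_2\ge0$, then $c_1\ge1$ and $c_2\ge1$.
3. The bound in Theorem 4.1 cannot be multiplied by a universal constant smaller than one.

### 6.2 Shareholders who are not risk-averse

Without concavity, no positive universal fraction can be secured. Suppose that for all parameters some strategy attains the fraction $\kappa>0$ for all the utilities $U_k=\mathbf 1_{(k,\infty)}$, $k>0$. Then (2) gives
$$S(x)\ge\int_x^\infty S'(k)\,\mathbb P_x[D>k]\,dk\ge\kappa\int_x^\infty S'(k)\,V_{U_k}(x)\,dk .$$
By (8), with $b\downarrow k$, and Fatou's lemma,
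$$1\ge\kappa\int_x^\infty\frac{S'(k)}{S(k)}\,dk=\kappa\log\frac1{S(x)}.$$
This fails for small $x$.

## A Appendix: Gradient Bounds

We keep the notation of Section 4.1. In particular, $\mu=1$, $\sigma^2=2$ and $M>1$.

**Theorem A.1.** *Let $U\in\mathcal U$ be a polynomial with $U'(0)\le1$. For all $(z,a)\in\mathcal T$:*

(i) $\;\psi(x,z,a)\le e^{-x}$ *for $0\le x\le q$;*

(ii) $\;\psi(x,z,a)\ge\eta S(q)e^{\eta(x-q)}$ *for $x\ge q$;*

(iii) $\;a\psi(x,z,a)\ge-(V^q)'(0)\,e^{-x}$ *for $0\le x\le q$.*

Three lemmas precede the proof. For a function $f$ that is smooth on either side of $q$, we write $[f_x]=f_x(q+)-f_x(q-)$.

**Lemma A.2.** *Let $I=[x_1,x_2]$ be contained in $[0,q]$ or in $[q,\infty)$, and let $b$ be continuous on $I$. Let $f$ be smooth on $I\times\mathcal T$, with $\mathcal Gf+bf_x\ge0$ for $x_1<x<x_2$. Then $f$ attains its maximum at a point with $x\in\{x_1,x_2\}$. If $f_x=0$ for $x=x_1$, it attains its maximum at a point with $x=x_2$.*

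*Proof.* For a large $N$ and any $\varepsilon>0$, the function $\tilde f=f+\varepsilon e^{Nx}$ satisfies the strict inequality. The flow $\dot z=ca$, $\dot a=-\delta a$ leaves $\mathcal T$ invariant. At a maximum point of $\tilde f$ we therefore have $ca\tilde f_z-\delta a\tilde f_a\le0$. If $x_1<x<x_2$ at this point, then also $\tilde f_x=0$ and $\tilde f_{xx}\le0$, which is a contradiction. Under the additional hypothesis, $\tilde f_x>0$ at $x_1$, which excludes $x_1$ as well. Let $\varepsilon\to0$. $\square$

Put
$$u=J_z,\qquad w=J_x/a,\qquad r=w/v',$$
so that $\psi=u-w$. Note that $u=\mathbb E[U'(z+aD(x))]\ge0$. Differentiating $\mathcal GJ=0$ gives, for $x\ne q$,
$$\mathcal Gu=0,\qquad\mathcal Gw=\delta w,\qquad\mathcal G(a\psi)=-\delta au\le0.\tag{10}$$
Comparing $\mathcal GJ=0$ on the two sides of $q$ shows that $J_{xx}$ jumps by $-\xi a\psi$. Hence, at $x=q$,
$$[u_x]=0,\qquad[w_x]=-\xi\psi,\qquad[\psi_x]=\xi\psi.\tag{11}$$
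For $x\ge q$, identity (5) and Taylor's formula give the finite expansion
$$J=\sum_{j\ge0}\frac{(-a)^j}{j!}\,U^{(j)}(z+aM)\,\mathbb E\big[(M-D(q))^j\big]\,e^{\eta_j(x-q)}.\tag{12}$$

The next lemma uses the fact that absorption at zero becomes a Robin condition for the $x$-derivative. De Angelis and Ekström [5] exploit this fact in the dividend problem with a finite horizon.

**Lemma A.3.** *For $x\ne q$ we have $\mathcal Gr+2\frac{v''}{v'}r_x=0$. Moreover, $r_x=0$ at $x=0$, $[r_x]=-\xi\psi$ at $x=q$, and*
$$U'(z+aM)\le r\le U'(z).$$
*As $x\to\infty$, $r$ tends to $U'(z+aM)$ uniformly on $\mathcal T$.*

*Proof.* The equation follows from (10) and $\mathcal Gv'=\delta v'$. At $x=0$ we have $J=U(z)$, so $\mathcal GJ=0$ reduces to $w_x+w=0$. Since also $v''(0)+v'(0)=0$, we get $r_x=0$ there. The jump follows from (11), because $v''$ is continuous and $v'(q)=1$.

The functions
$$d\mapsto U(z+ad)-aU'(z+aM)\,d,\qquad d\mapsto aU'(z)\,d-U(z+ad)$$
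are non-decreasing on $[0,M]$. Their expectations at $D(x)$ are therefore non-decreasing in $x$, which gives the two bounds. The limit follows from (12), since $M-v(q)=-1/\eta$ and $\eta_j<\eta$ for $j\ge2$. $\square$

We compare $r$ with the expected marginal utility, conditioned on reaching the barrier. Put $\beta=(1-\xi)^+$. The equation defining $\eta$ shows that $\eta<-\beta$. Under the barrier strategy,
$$p(x):=\mathbb P_x[T_q<\tau]=\begin{cases}S(x)/S(q),&x\le q,\\e^{-\beta(x-q)},&x\ge q.\end{cases}$$
Define
$$\hat u=\mathbb E_x\big[U'(z+aD)\mid T_q<\tau\big],\qquad\lambda=p'(q-)=\frac1{e^q-1}.$$

**Lemma A.4.** *The function $\hat u$ is smooth on either side of $q$, up to $x=0$, where $\hat u_x=0$. For $x\ne q$ we have $\mathcal G\hat u+2\frac{v''}{v'}\hat u_x\ge0$. At $x=q$,*
$$[\hat u_x]=\beta\big(u-U'(z+aM)\big)+\lambda\big(u-U'(z)\big).$$
*As $x\to\infty$, $\hat u$ tends to $U'(z+aM)$ uniformly on $\mathcal T$.*

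*Proof.* If the barrier is not reached before ruin, then $D=0$ for $x<q$, and $D=M$ for $x>q$. Put $u_0=U'(z)$ below $q$ and $u_0=U'(z+aM)$ above $q$. Then
$$u-u_0=p\,(\hat u-u_0).\tag{13}$$
Below $q$, the difference $\hat u-u_0$ is a finite linear combination of the functions
$$\frac{G_n(x)}{S(x)}=\frac{\sinh\big(x\sqrt{n\delta+1/4}\big)}{\sinh(x/2)},$$
with coefficients polynomial in $(z,a)$. These functions are smooth and even, which proves the assertion at zero. The limit follows from (12), (13) and $\eta<-\beta$. Differentiating (13) on both sides of $q$ and using $[u_x]=0$ gives the jump.

For $x\ne q$ we have $\mathcal Gu=\mathcal Gu_0=\mathcal Gp=0$. So (13) implies
$$\mathcal G\hat u+2\frac{p'}p\hat u_x=0.$$
Identities (4) and (5) remain true if both dividend variables are conditioned on $\{T_q<\tau\}$ and $\Lambda$ is conditioned to be positive. This is again the strong Markov property. Hence the conditional law of $D$ is stochastically non-decreasing in $x$, and concavity of $U$ gives $\hat u_x\le0$. By (3), $v''/v'\le\eta<-\beta\le p'/p$. Therefore
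$$\mathcal G\hat u+2\frac{v''}{v'}\hat u_x=2\Big(\frac{v''}{v'}-\frac{p'}p\Big)\hat u_x\ge0.\qquad\square$$

*Proof of Theorem A.1.* (i) Put $\chi=\hat u-r$. At $x=q$ we have $\chi=u-r=\psi$. Let $m$ be the maximum of $\chi(q,\cdot,\cdot)$ over $\mathcal T$. Then $m\ge0$, because $\chi=0$ for $a=0$.

By Lemmas A.3 and A.4, $\chi$ satisfies the hypothesis of Lemma A.2 on both sides of $q$, with $b=2v''/v'$. Also $\chi_x=0$ at zero, and $\chi\to0$ uniformly at infinity. Hence $\chi\le m$ everywhere. At a point $(q,z,a)$ with $\chi=m$, it follows that $[\chi_x]\le0$. At this point $u=m+r\ge m+U'(z+aM)\ge m$. Using $U'(z)\le1$, we obtain
$$0\ge[\chi_x]=\beta\big(u-U'(z+aM)\big)+\lambda\big(u-U'(z)\big)+\xi m\ge(\beta+\lambda+\xi)m-\lambda .$$
Since $\beta+\xi\ge1$, this gives $m\le\lambda/(1+\lambda)=e^{-q}$.

For $x\le q$ we have $v'\ge1\ge p$ and $r\ge0$. So (13) yields
$$\psi=p\hat u+(1-p)U'(z)-v'r\le p\chi+1-p\le1-p\,S(q)=e^{-x}.$$

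For (ii) and (iii) we use the following principle. Let $f$ be continuous, and smooth on either side of $q$. Suppose that
$$\mathcal Gf\le0\ \ (x\ne q),\qquad f\ge0\ \ (x=0),\qquad[f_x]\le\xi f\ \ (x=q),\qquad\liminf_{x\to\infty}\min_{\mathcal T}f\ge0 .$$
Then $f\ge0$. Otherwise, by Lemma A.2, $f$ would attain a negative minimum at a point with $x=q$, and there $[f_x]\ge0>\xi f$. By (10), (11) and (12), the function $a\psi$ satisfies all these conditions, except possibly the one at zero.

(ii) Let $g=e^{\eta(x-q)}$ on $[q,\infty)$. On $[0,q]$, let $g$ solve $g''+g'=\delta g$ with $g(q)=1$ and $g'(q-)=\eta-\xi$. Then $\mathcal G(ag)=0$ and $[g']=\xi g(q)$.

The expressions $e^x(gv'-g'v)$ and $e^x(v'^2-v''v)$ are constant on $[0,q]$. Evaluating them at both ends and using (3), we find
$$g(0)v'(0)=e^q\big(1+(\xi-\eta)v(q)\big)=Me^q,\qquad v'(0)^2=e^q\big(1-\eta v(q)\big)=|\eta|Me^q .$$
Hence $|\eta|g(0)=v'(0)$. Also $v'(0)\le e^q$, since $e^xv'$ is non-decreasing on $[0,q]$. At $x=0$, Lemma A.3 gives $\psi\ge U'(z)(1-v'(0))\ge1-v'(0)$. Consequently, at $x=0$,
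$$\psi+|\eta|S(q)g\ge1-v'(0)e^{-q}\ge0 .$$
The principle therefore applies to $f=a\big(\psi+|\eta|S(q)g\big)$. This proves (ii) for $a>0$, and by continuity for $a=0$.

(iii) Let $\tilde g(x)=e^{-(x\wedge q)-\beta(x-q)^+}$. Then $\mathcal G\tilde g=0$ and $[\tilde g']=(1-\beta)\tilde g(q)\le\xi\tilde g(q)$. By concavity of $U$, we have $J(x,z,a)-U(z)\le V^q(x)$, with equality at $x=0$. So at $x=0$,
$$a\psi\ge-J_x\ge-(V^q)'(0).$$
The principle applies to $f=a\psi+(V^q)'(0)\tilde g$ and gives (iii). $\square$
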